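\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Critical Capacity for the Second-Order Cone Relaxation of Set-Point Tracking with Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parabolic-cylinder relaxation of set-point tracking is almost always exact in experiments, and its failures involve small, inefficient batteries. We determine how small such a battery must be for the gap to accumulate over time. The critical capacity is $\Delta(1/\eta_d-\eta_c)$ times the largest charging set-point. Above it, the gap is bounded independently of the horizon. For a round-trip efficiency $\eta\ge0.4$, it is at most $(1-\eta)/(1+\eta)$ times the total variation of the squared charging set-point. The capacity and the constant are both best possible for every irrational $\eta$. Below it, we solve the nonconvex problem with a constant set-point in the long run: the best operation is periodic, and the gap per period is an explicit function of two Farey neighbors of $\eta$. We also find the exact number of periods that a multi-period hull must span to reduce this gap. The power limits may bind, but must exceed a stated multiple of the charging set-point.
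\end{abstract}

\section{Introduction}\label{sec:intro}
A relaxed storage model can dispose of energy by charging and discharging at once. For set-point tracking, Morales~\cite{morales} counters this by replacing the error of each period with its convex hull under complementarity, a parabolic cylinder. Combined with the inequalities of Pozo~\cite{pozo}, the cylinder solves all but 250 of 20\,000 instances. The exceptions are small batteries with low efficiencies, and~\cite{morales} suggests a multi-period effect as the cause, without bounding the gap. Other results do not bound it either. The convex reformulation of Al Taha and Bitar~\cite{taha} excludes charging set-points. The exactness conditions of Prat \emph{et al.}~\cite{prat} and Liu \emph{et al.}~\cite{liu} concern linear costs, and the multi-period cuts of~\cite{polyhedral} do not involve the objective. Relaxed controls can be approximated by fast switching, as in sum-up rounding~\cite{sager}, and Elsaadany \emph{et al.}~\cite{elsaadany} make relaxed schedules of a composite battery realizable by reserving a fixed energy buffer proportional to the power limits. These methods do not identify the capacity that is necessary, nor the loss when it is missing.

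This letter finds that capacity and quantifies the gap on both sides of it. Above it, we prove a sharp bound that holds for arbitrary signals and does not depend on the horizon (Section~\ref{sec:large}). Our rounding builds on the buffers of~\cite{elsaadany} and the random phase of systematic sampling~\cite{madow}, with a buffer that follows the signal. Below it, we compute the long-run gap for a constant signal and determine which multi-period hulls reduce it (Section~\ref{sec:small}). That problem resembles the frustrated nonconvex chains of~\cite{braides}, and we adapt to it the noncrossing argument of Aubry and Le Daeron~\cite{aubry}. Section~\ref{sec:case} evaluates the formulas.

\section{Set-Point Tracking Problem}\label{sec:problem}
We use the model of~\cite{morales,pozo}. Given the period length $\Delta$ and the efficiencies $\eta_c,\eta_d\in(0,1]$, put
\[
a:=\Delta\eta_c,\quad b:=\frac{\Delta}{\eta_d},\quad \eta:=\frac ab<1,\quad \kappa:=\frac{1-\eta}{1+\eta}.
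\]
The state of charge is measured from its lower limit, $S>0$ is the usable capacity, and $s_0\in[0,S]$ is given. The set $\mathcal P$ consists of the schedules that satisfy, for $t=1,\dots,T$,
\begin{subequations}\label{eq:P}
\begin{align}
&0\le p^d_t\le\overline P^d,\quad 0\le p^c_t\le\overline P^c,\quad 0\le s_t\le S,\\
&x_t:=s_t-s_{t-1}=a\,p^c_t-b\,p^d_t,\\
&p^d_t\,p^c_t=0.\label{eq:comp}
\end{align}
\end{subequations}
Let $y_t$ be the requested charging power ($-p^s_t$ in~\cite{morales}), of either sign, with $y_0=y_{T+1}=0$. Write $y_t^+:=\max\{y_t,0\}$ and $Y:=\max_t y^+_t$. Throughout, we assume
\begin{equation}\label{eq:power}
\min\{\overline P^d,\overline P^c\}\ge(2+1/\eta)\,\kappa Y.
\end{equation}
For $\eta_c=\eta_d=0.9$, the right-hand side is $0.34\,Y$.

Let $J$ be the minimum of $\sum_t(p^c_t-p^d_t-y_t)^2$ over $\mathcal P$. The cylinder relaxation drops~\eqref{eq:comp} and minimizes the sum of $g_t:=(p^c_t-p^d_t-y_t)^2+4p^d_tp^c_t$. Its value is $J_{\mathcal C}\le J$. In terms of the throughput $r_t:=p^d_t+p^c_t$, we have $p^c_t-p^d_t=\kappa r_t+2x_t/(a+b)$, and therefore
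\begin{equation}\label{eq:id}
g_t=(r_t-\kappa y_t)^2-\frac{4y_tx_t}{a+b}+(1-\kappa^2)y_t^2 .
\end{equation}
Let $\rho(x):=\max\{x/a,-x/b\}$. Relaxed schedules have $r_t\ge\rho(x_t)$. Each trajectory in $[0,S]$ with steps in $[-b\overline P^d,a\overline P^c]$ defines one schedule in $\mathcal P$, which has $r_t=\rho(x_t)$.

Identity~\eqref{eq:id} singles out one ruling of the cylinder, the one with throughput $\bar r_t:=\kappa y_t^+$. On it, the relaxation may take any step in $[-b\bar r_t,a\bar r_t]$, whereas the battery can take only the two endpoints. Their distance,
\[
w_t:=(a+b)\bar r_t=(b-a)y_t^+,
\]
is the capacity that matters. Finally, let $\chi:=1$ if $\eta$ is irrational, and $\chi:=1-1/(k_0+l_0)$ if $\eta=l_0/k_0$ in lowest terms.

\section{The Gap above the Critical Capacity}\label{sec:large}
Let $V:=\sum_{t=0}^{T}\big|(y^+_{t+1})^2-(y^+_t)^2\big|$.

\begin{theorem}\label{thm:large}
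If $S\ge(b-a)Y$ and $\eta\ge0.4$, then $J-J_{\mathcal C}\le\kappa V$. For $\eta<0.4$, the same holds with $(1-\eta)^2/(2\eta^2)$ in place of $\kappa$.
\end{theorem}

\begin{proof}
We round a relaxed optimum $(s^*,x^*,r^*)$ to a random schedule in $\mathcal P$ and bound its expected cost.

\emph{Construction.} For $s,\omega\in[0,S]$, let $I(s,\omega)$ be the closed interval of length $\omega$ with center
\[
m(s,\omega):=\operatorname{median}\{\omega/2,\ s,\ S-\omega/2\}.
\]
It lies in $[0,S]$, contains $s$, and grows with $\omega$. As $\omega$ grows from $0$, the difference $m(s',\omega)-m(s,\omega)$ moves monotonically from $s'-s$ toward $0$.

Call period $t$ \emph{active} if $\hat x_t:=m(s^*_t,w_t)-m(s^*_{t-1},w_t)$ satisfies $\rho(\hat x_t)<\bar r_t$, and declare $0$ and $T+1$ active. For consecutive active indices $i<j$, set $\omega_t:=\min\{w_i,\dots,w_j\}$ for $i\le t<j$. In particular, $\omega_0=\omega_T=0$. Let $\tilde x_t:=m(s^*_t,\omega_t)-m(s^*_{t-1},\omega_{t-1})$ and draw $\theta_0$ uniformly from $[0,1)$. If $t$ is active and $\rho(\tilde x_t)<\bar r_t$, put
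\[
\theta_t:=\big(\theta_{t-1}+(a\bar r_t-\tilde x_t)/w_t\big)\bmod 1,
\]
and otherwise put $\theta_t:=\theta_{t-1}$. Every $\theta_t$ is uniform. Define
\[
s_t:=m(s^*_t,\omega_t)+\omega_t(\theta_t-\tfrac12)\in I(s^*_t,\omega_t).
\]
This trajectory stays in $[0,S]$ and agrees with $s^*$ at $0$ and $T$.

\emph{Inactive periods.} Here $\omega_{t-1}=\omega_t\le w_t$, so $x_t=\tilde x_t$ lies between $\hat x_t$ and $x^*_t$. It respects the power limits, and $\kappa y_t\le\rho(\hat x_t)\le\rho(x_t)\le r^*_t$. The first term of~\eqref{eq:id} thus does not increase.

\emph{Active periods.} The intervals are nested, so $|x_t-\hat x_t|\le w_t$. Hence $\rho(x_t)\le\bar r_t+w_t/a=(2+1/\eta)\bar r_t$, which is admissible by~\eqref{eq:power}. With $A:=w_t-\omega_{t-1}$ and $B:=w_t-\omega_t$, we have $x_t=x'+\xi$, where
\begin{align*}
x'&:=\tilde x_t+w_t(\theta_t-\theta_{t-1}),\\
\xi&:=A(\theta_{t-1}-\tfrac12)-B(\theta_t-\tfrac12).
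\end{align*}
Note that $\mathbb E\xi=0$ and $\mathbb E\xi^2\le(A+B)^2/12$. Let $\psi(x):=(\rho(x)-\bar r_t)^2$. If $\rho(\tilde x_t)<\bar r_t$, then $x'\in\{a\bar r_t,-b\bar r_t\}$, where $\psi$ and $\psi'$ vanish. Otherwise, $x'=\tilde x_t\ne0$ is deterministic. As $\psi(x)-x^2/a^2$ is concave, $\psi(x_t)\le\psi(x')+\psi'(x')\xi+\xi^2/a^2$. In both cases,
\[
\mathbb E\psi(x_t)\le\big((\rho(\tilde x_t)-\bar r_t)^+\big)^2+\frac{(A+B)^2}{12a^2}.
\]
The increment of a median lies between the extreme increments of its arguments, so $\tilde x_t\in\operatorname{conv}\{x^*_t,\pm(A-B)/2\}$. Moreover, $\bar r_t\ge|A-B|/(a+b)$ gives $|A-B|/(2a)-\bar r_t\le\kappa|A-B|/(2a)$. By the convexity of $\rho$,
\begin{equation}\label{eq:active}
\mathbb E\psi(x_t)-(r^*_t-\bar r_t)^2\le\frac{\kappa^2(A-B)^2}{4a^2}+\frac{(A+B)^2}{12a^2}.
\end{equation}
If $\eta\ge0.4$, then $\kappa^2\le1/3$ and $1-\eta^2\le6\eta^2$, so the right-hand side is at most $(A^2+B^2)/(6a^2)\le\kappa(A^2+B^2)/(b-a)^2$.

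\emph{Summation.} By summation by parts, the second terms of~\eqref{eq:id} change in total by
\[
\frac{4}{a+b}\sum_{t=1}^{T-1}(y_{t+1}-y_t)(s_t-s^*_t),
\]
and $|\mathbb Es_t-s^*_t|\le\omega_t/2$. Take consecutive active indices $i<j$ and let $\mu:=\min\{y^+_i,\dots,y^+_j\}$. Assign to this pair the summands with $i\le t<j$, the term $B^2$ of period $i$, and the term $A^2$ of period $j$. Their expected total is at most $\kappa$ times
\[
(y^+_i-\mu)^2+(y^+_j-\mu)^2+2\mu\sum_{t=i}^{j-1}|y^+_{t+1}-y^+_t|.
\]
This is at most $\sum_{t=i}^{j-1}|(y^+_{t+1})^2-(y^+_t)^2|$. Indeed, for $p,q\ge\mu$,
\[
|p^2-q^2|=2\mu|p-q|+|(p-\mu)^2-(q-\mu)^2|,
\]
and $(y^+_t-\mu)^2$ vanishes at some $t\in[i,j]$. Adding over all pairs gives $\kappa V$. For $\eta<0.4$, bound~\eqref{eq:active} by $(A^2+B^2)/(2a^2)$ instead, and note that $(b-a)^2/(2a^2)>\kappa$.
\end{proof}

The rounding takes $O(T)$ operations, and the bound also covers every tighter relaxation, such as HCH-SOC and HCH-PER of~\cite{morales}. If $y^+$ has a single peak, then $V=2Y^2$ however finely it is sampled. As $b-a$ is proportional to $\Delta$, every battery exceeds the critical capacity once the periods are short enough.

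\paragraph*{Can the constant be improved?} Not for irrational $\eta$, however large the battery. For rational $\eta$, it can be improved by at most the factor $\chi$.

\begin{proposition}\label{prop:sharp}
Fix $S$ and $Y>0$. Let $s_0=0$, $T=2n-1$, and $y_t=Y(1-|t-n|/n)$. Then $\liminf_{n\to\infty}(J-J_{\mathcal C})\ge\chi\kappa V$.
\end{proposition}

\begin{proof}
Here $V=2Y^2$. Let $h_t:=s_t$ for $t<n$ and $h_t:=S-s_t$ otherwise. By~\eqref{eq:id} and summation by parts, both objectives equal, up to the same constant,
\begin{equation}\label{eq:tri}
\sum_{t=1}^T(r_t-\bar r_t)^2+\frac{4Y}{(a+b)n}\sum_{t=0}^Th_t .
\end{equation}
The relaxation attains $O(1/n)$: it keeps $r_t=\bar r_t$, stays empty until the peak, fills in $O(1)$ periods, and stays full.

For a schedule in $\mathcal P$, let $\varepsilon_t:=|r_t-\bar r_t|$. We may assume $\sum_t\varepsilon_t^2\le\kappa V$, so $\sum_t\varepsilon_t=O(\sqrt n)$. Split each half of the horizon into blocks of $K$ states, discarding fewer than $K$. In a block that starts at $i$, replace each step by $a\bar r_i$ or $-b\bar r_i$ according to its sign. This moves the states by at most $\varepsilon:=b\sum_{t\in\text{block}}\varepsilon_t+bK^2\kappa Y/n$.

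The modified values of $h_t$, increased by $\varepsilon$, are nonnegative. If $w_i>0$, they are thus no smaller than their residues modulo $w_i$, which follow a rotation by $\pm\eta/(1+\eta)$ of a turn. Its orbits are equidistributed if $\eta$ is irrational, and have $k_0+l_0$ equally spaced points otherwise. Hence the residues have mean at least $(\chi-o_K(1))w_i/2$, uniformly in the starting point. As $\sum_tw_t=(b-a)Yn$,
\[
\sum_th_t\ge(\chi-o_K(1))(b-a)Yn/2-O_K(\sqrt n).
\]
Insert this in~\eqref{eq:tri}, and let $n\to\infty$ and then $K\to\infty$.
\end{proof}

Physically, the relaxation dissipates energy while resting at a state-of-charge limit. The battery must alternate modes to do the same, which keeps it at a mean distance of at least $\chi w_t/2$ from that limit.

\section{The Gap below the Critical Capacity}\label{sec:small}
Now let $y_t=y>0$ for $t=1,\dots,T$, and $\bar r:=\kappa y$. We measure energy in units of $b\bar r$ and cost in units of $\bar r^2$. The capacity and its shortfall become
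\[
c:=S/(b\bar r),\qquad\delta:=1+\eta-c .
\]
The second terms of~\eqref{eq:id} telescope, and the relaxation can make the first terms vanish. Up to $O(1)$, $(J-J_{\mathcal C})/\bar r^2$ is therefore the least cost of an admissible path of $T$ steps in $[0,c]$, where a charge $x\ge0$ costs $f(x):=(x/\eta-1)^2$ and a discharge $x\le0$ costs $f(x):=(x+1)^2$.

A path has \emph{counts} $v=(k,l)$ if it has $k$ charges and $l$ discharges. Let $\iota:=(1,-1)$, and define the linear forms
\begin{gather*}
|v|:=k+l,\qquad e(v):=k\eta-l,\qquad W(v):=k\eta^2+l,\\
\Phi(v):=|v|-\frac{c\,W(v)}{\eta(1+\eta)}=k\delta-e(v)\,\Phi(0,1),
\end{gather*}
and the determinant $[v,v']:=k'l-kl'$. We say that $v$ \emph{fits} if $\Phi(v)\le1$.

Suppose that $S<\chi(b-a)y$. This means $\delta>0$ for irrational $\eta$ and $\delta>1/k_0$ otherwise, so no nonzero $v$ with $e(v)=0$ fits. We descend the Stern--Brocot tree~\cite[Sec.~4.5]{gkp} toward $\eta$. Start from $v_-:=(0,1)$ and $v_+:=(1,0)$, which fit. While $v_-+v_+$ fits, let it replace the one of them on which $e$ has the same sign. The descent stops, since otherwise $k\to\infty$ with $|e|\le1$. At the end, $e(v_-)<0<e(v_+)$, $[v_-,v_+]=1$, and
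\begin{equation}\label{eq:stop}
0<\Phi(v_\pm)\le1<\Phi(v_-)+\Phi(v_+).
\end{equation}
Define $F(v):=e(v)^2/(|v|\,W(v))$ and
\[
G(v,v'):=\frac{1}{|v|+|v'|}\left[\frac{(e(v)+\delta)^2}{W(v+\iota)}+\frac{(e(v')-\delta)^2}{W(v'-\iota)}\right].
\]

\begin{theorem}\label{thm:small}
As $T\to\infty$, $J-J_{\mathcal C}=\gamma\,\bar r^2\,T+O(1)$. If $S\ge\chi(b-a)y$, then $\gamma=0$. Otherwise, $\gamma$ is positive, is attained by a periodic schedule, and equals
\begin{multline}\label{eq:gamma}
\gamma=\min_{j=0,1,2,\dots}\big\{F(v_-),\ F(v_+),\\
G(v_-,v_++jv_-),\ G(v_-+jv_+,v_+)\big\}.
\end{multline}
\end{theorem}

The two sequences in~\eqref{eq:gamma} are ratios of quadratics in $j$ that tend to $F(v_-)$ and $F(v_+)$. The minimum thus exists, and is located by solving two quadratic equations.

\begin{proof}
Any state can be reached in $O(1)$ periods. The path $t\eta\bmod(1+\eta)$ costs nothing and stays in $[0,\chi(1+\eta)]$, which settles the first case. In the second, let $\gamma$ denote the right-hand side of~\eqref{eq:gamma}. One extra step closes any path into a cycle. It thus suffices to show that each candidate in~\eqref{eq:gamma} is the mean cost of an admissible cycle, that no cycle has mean cost below $\gamma$, and that $\gamma>0$.

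\emph{Multipliers.} A step has \emph{multiplier} $\nu$ if it is a charge of size $\alpha(\nu):=\eta(1-\eta\nu)$ or a discharge of size $\beta(\nu):=1+\nu$. For a nonzero step, this means $f'=-2\nu$. Steps with counts $v$ and a common multiplier $\nu$ have displacement $d_v(\nu):=e(v)-\nu W(v)$, which decreases in $\nu$. By Cauchy--Schwarz, any path with counts $v$ and displacement $D$ has
\begin{equation}\label{eq:CS}
\text{cost}\ \ge\ (e(v)-D)^2/W(v),
\end{equation}
with equality for a common multiplier. Let $\nu_v:=e(v)/W(v)\in[-1,1/\eta]$ and $u_v:=\eta(1+\eta)/W(v)$. Substitution gives $\alpha(\nu_v)=lu_v$, $\beta(\nu_v)=ku_v$, and
\begin{equation}\label{eq:d}
d_{v'}(\nu_v)=u_v[v,v'],\quad[v,\iota]=|v|,\quad\Phi(v)=|v|-c/u_v .
\end{equation}
In particular, $\nu_v<\nu_{v'}$ iff $[v,v']>0$. Call $v$ \emph{inner} if $\nu_{v_-}<\nu_v<\nu_{v_+}$. An inner vector is a combination of $v_-$ and $v_+$ with positive integer coefficients, so it does not fit, by~\eqref{eq:stop}. Also, $F(v)=\eta\nu_v^2/(1+(1-\eta)\nu_v)$ increases as $\nu_v$ moves away from $0$. Hence $F(v)\ge\gamma$ unless $v$ is inner.

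\emph{The candidates are attained.} If $v$ fits, the cycle $u_v\,(tl\bmod|v|)$ lies in $[0,c]$ and has mean cost $F(v)$.

Next, let $v=(k,l)=v_-+jv_+$, so that $\Phi(v)>0$ and $[v,v_+]=1$. By~\eqref{eq:d},
\[
d_{v+\iota}(\nu_v)=|v|u_v>c\ge(|v_+|-1)u_{v_+}=d_{v+\iota}(\nu_{v_+}).
\]
Thus $d_{v+\iota}(\nu)=c$ for some $\nu\in(\nu_v,\nu_{v_+}]$, at which $\alpha/(\alpha+\beta)\ge l_+/|v_+|$. Put $n_t:=\lfloor tl/|v|\rfloor$ for $0\le t<|v|$, $n_{|v|}:=l-1$, and
\[
\sigma_t:=t\alpha-n_t(\alpha+\beta).
\]
As $l$ and $|v|$ are coprime, $n_t+n_{|v|-t}=l-1$. Hence the increments of $n_t$ are $0$ or $1$, the path $\sigma$ has counts $v+\iota$, and $\sigma_t+\sigma_{|v|-t}=c$. Because $[v,v_+]=1$, every fraction strictly between $l_+/|v_+|$ and $l/|v|$ has denominator above $|v|$. So $n_t/t\le l_+/|v_+|$, and $\sigma_t\ge0$, for $0<t<|v|$. Therefore $\sigma$ goes from $0$ to $c$ within $[0,c]$, at cost $(e(v)+\delta)^2/W(v+\iota)$.

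Reflecting the states and exchanging the two kinds of steps gives, for $v'=v_++jv_-$, a path from $c$ to $0$ with counts $v'-\iota$ and cost $(e(v')-\delta)^2/W(v'-\iota)$. Joining two such paths yields each value of $G$ in~\eqref{eq:gamma}. All multipliers lie in $[-1,1/\eta]$, so the powers are at most $(1+1/\eta)\bar r$, which~\eqref{eq:power} allows.

\emph{No cycle is cheaper.} We ignore the power limits. Suppose that some cycle has mean cost below $\gamma$, let $N$ be the least length of such a cycle, and take any cheapest cycle of length $N$. Its counts $v=(k,l)$ are inner, by~\eqref{eq:CS}. Its states are distinct, or it would split into two shorter cycles, one with mean cost below $\gamma$. Steps of the same kind preserve order: if $s_1<s_2$ had successors $s_1'>s_2'$, exchanging the successors would split the cycle without raising the cost, as $f$ is convex on each half-line.

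Two steps that meet at a state in $(0,c)$ have the same multiplier, by stationarity. If the cycle missed $0$ or $c$, all steps would thus have multiplier $\nu_v$ and be multiples of $u_v$. Its $N$ distinct states would give $(N-1)u_v\le c$, and $v$ would fit. So \emph{every} cheapest cycle of length $N$ visits both limits.

The cycle therefore consists of a rising leg from $0$ to $c$, with multiplier $\nu_R$, and a falling leg, with multiplier $\nu_F$. Lowering the state $c$ cannot reduce the cost, so $\nu_R\ge\nu_F$. Hence all charges are at least $\alpha_R:=\alpha(\nu_R)$, and all discharges are at least $\beta_F:=\beta(\nu_F)$. If $\alpha_R+\beta_F\le c$, swapping the steps into and out of $c$ would give a cheapest cycle that misses $c$. Thus $\alpha_R+\beta_F>c$.

It follows that every charge starts lower than every discharge, as $c-\alpha_R<\beta_F$, and ends higher, as $\alpha_R>c-\beta_F$. Rank the states from $0$ to $N-1$. Since each kind of step preserves order, a charge raises the rank by $l$ and a discharge lowers it by $k$. A subpath with counts $v'$ thus changes the rank by $[v,v']$. Write the counts of the two legs as $v_R+\iota$ and $v_F-\iota$. Then $v_R,v_F\ge0$ add up to $v$, and
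\[
[v,v_R]=-1,\qquad[v,v_F]=[v_R,v_F]=1 .
\]
By~\eqref{eq:CS}, the mean cost is $G(v_R,v_F)$.

Suppose that $|v_R|\le|v_F|$. The first $|v_R|$ steps of the falling leg have counts in $v_R+\mathbb Z\iota$, so they change the rank by $-1$ modulo $N$. They start at the top rank, so the change is $-1$ and their counts are $v_R$. Their displacement is negative, which means $\nu_F>\nu_{v_R}$. By~\eqref{eq:d},
\[
-c=d_{v_F-\iota}(\nu_F)<d_{v_F-\iota}(\nu_{v_R})=(1-|v_R|)\,u_{v_R}.
\]
Hence $v_R$ fits and is not inner, so $\nu_{v_R}\le\nu_{v_-}<\nu_v$. As $[v_R,v]=1$, the vector $v_-$ is a nonnegative integer combination of $v_R$ and $v$. It is primitive and $|v_-|<|v|$, so $v_-=v_R$. As $v$ is inner and $[v_-,v]=1$, we get $v_F=v_++jv_-$ with $j\ge0$.

If $|v_F|\le|v_R|$, the first $|v_F|$ steps of the rising leg give, in the same way, $\nu_R<\nu_{v_F}$ and $c>(|v_F|-1)u_{v_F}$. Then $v_F=v_+$ and $v_R=v_-+jv_+$. In both cases, the mean cost is a candidate in~\eqref{eq:gamma}, a contradiction.

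\emph{Positivity.} Clearly $F(v_\pm)>0$. If a candidate $G(v,v')$ vanished, then $e(v)=-\delta$ and $e(v+v')=0$. As $[v,v+v']=1$, this forces $v+v'=(k_0,l_0)$ and $k_0\delta=1$, which is excluded.
\end{proof}

A constant signal has $V=2Y^2$ for every $T$. Hence, for irrational $\eta$, Theorem~\ref{thm:large} fails at every smaller capacity. The rate at which the gap closes near that capacity depends on the arithmetic of $\eta$.

\begin{corollary}
For irrational $\eta$, $\gamma=\Theta(\delta^4)$ as $\delta\downarrow0$ if and only if $\eta$ is badly approximable, that is, $\inf_{k\ge1,\,l\ge0}k\,|k\eta-l|>0$.
\end{corollary}

\begin{proof}
Each vector in the descent has $e(v)\le\eta$, so $\Phi(v)\to(1/\eta-1)e(v)<1$ as $\delta\downarrow0$. The descent thus becomes arbitrarily long, $e(v_\pm)\to0$, and~\eqref{eq:stop} gives $k_-+k_+=\Theta(1/\delta)$. Also, $k_+|e(v_-)|+k_-e(v_+)=1$ and $F(v)=\Theta(e(v)^2/|v|^2)$.

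If $\eta$ is badly approximable, these relations give $k_\pm=\Theta(1/\delta)$ and $|e(v_\pm)|=\Theta(\delta)$, so $F(v_\pm)=\Theta(\delta^4)$. By~\eqref{eq:CS}, every other candidate is at least $F(v)$ for some $v=v_\mp+iv_\pm$ with $i\ge1$. Here $|e(v)|/|v|=\Omega(\delta^2)$, by the triangle inequality if $i$ exceeds a suitable constant, and by bad approximability otherwise.

If $\eta$ is not badly approximable, take vectors $v$ with $k|e(v)|\to0$ and let $\delta:=1/(2k)$. Eventually $v$ fits, so $\gamma\le F(v)=o(\delta^4)$.
\end{proof}

\subsection{Multi-Period Hulls: The Required Window}
Let $\mathcal H_n$ be the convex hull of the points $(\boldsymbol z,\boldsymbol p^d,\boldsymbol p^c,\boldsymbol s)$ that satisfy~\eqref{eq:P} and $z_t\ge(p^c_t-p^d_t-y)^2$ over $n$ periods, with the initial state as a variable in $[0,S]$. Let $J_n$ be the minimum of $\sum_tz_t$ when every window of $n$ consecutive periods must lie in $\mathcal H_n$. Then $J_{\mathcal C}\le J_1\le J_2\le\dots\le J$, and $J_1$ dominates every single-period formulation. Define
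\[
n^\star:=\min\{k+l:\ k,l\in\mathbb Z_{\ge0},\ 0<|k\eta-l|<\delta\}.
\]

\begin{proposition}\label{prop:window}
Let $S<\chi(b-a)y$ and fix $n$. As $T\to\infty$, $J_n-J_{\mathcal C}$ is $O(1)$ if $n<n^\star$ and $\Theta(T)$ if $n\ge n^\star$.
\end{proposition}

\begin{proof}
Let $n<n^\star$. Draw $\theta$ uniformly from $[0,1+\eta)$ and put $\sigma_t:=(\theta+t\eta)\bmod(1+\eta)$ for $0\le t\le n$. The steps are $\eta$ or $-1$, so they cost nothing, and each has mean zero. A subpath with counts $v$ has displacement $e(v)$, with $|e(v)|<1+\eta$. If $|e(v)|>c$, one of $v\pm\iota$ would be nonnegative and have $0<|e|<\delta$, contrary to $n<n^\star$. So the path $\sigma_t-\min_i\sigma_i$ lies in $[0,c]$. The expectation of the corresponding schedule is a point of $\mathcal H_n$ that is the same in all $n$ periods.

Precede this random path by a fixed number of admissible steps from $s_0$, take expectations, and repeat the last period until $T$. Every window is then the expectation of feasible windows. By~\eqref{eq:id}, $J_n\le J_{\mathcal C}+O(1)$.

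For the second claim, it suffices to take $n=n^\star$. Let $v$ attain $n^\star$, and let $e:=e(v)$. Consider a path of $n$ steps with counts $v'$ and displacement $D\in[-c,c]$. If $v'\ne v$, then $|e(v')|\ge1+\eta-|e|>c$, and~\eqref{eq:CS} bounds its cost away from zero. If $v'=v$, then~\eqref{eq:CS} gives $\text{cost}+\lambda eD\ge\lambda e^2(1-\lambda n/4)$. For small $\lambda>0$, there is thus $\varepsilon>0$ such that all paths of $n$ steps satisfy
\[
\text{cost}+\lambda eD\ge\varepsilon .
\]
By~\eqref{eq:id}, this yields a linear inequality in $(\boldsymbol z,\boldsymbol s)$, valid on $\mathcal H_n$. Over consecutive disjoint windows the displacements telescope, so $J_n-J_{\mathcal C}\ge\varepsilon\bar r^2T/n-O(1)$.
\end{proof}

In particular, $n^\star>1$ whenever $S\ge b\bar r$. For $b\bar r\le S<\chi(a+b)\bar r$, the gap per period is thus positive and no single-period hull reduces it. This proves that the multi-period effect suggested in~\cite{morales} exists.

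\section{Case Study}\label{sec:case}
Take $\Delta=1$~h, $\eta_c=\eta_d=0.8$, $y=20.5$~kW, and power limits of at least $16.1$~kW. Then $\eta=16/25$, $\bar r=4.5$~kW, and $\chi(b-a)y=9$~kWh. Table~\ref{tab:cycles} is obtained directly from Theorem~\ref{thm:small} and Proposition~\ref{prop:window}. We have not re-solved the instances of~\cite{morales}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.1}
\caption{Long-run gap and optimal cycle for a constant set-point}
\label{tab:cycles}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccc}
\hline
$S$ (kWh) & $v_-$ & $v_+$ & Cycle counts & $\gamma\bar r^2$ (kW$^2$) & $n^\star$\\
\hline
4.5 & $(1,1)$ & $(1,0)$ & $(1,1)$ & 0.931 & 1\\
6.75 & $(1,1)$ & $(2,1)$ & $(3,2)$ & 0.0747 & 2\\
7.875 & $(3,2)$ & $(2,1)$ & $(3,2)$ & 0.00803 & 5\\
8.4375 & $(3,2)$ & $(5,3)$ & $(11,7)$ & 0.00159 & 5\\
9 & -- & -- & $(25,16)$ & 0 & --\\
\hline
\end{tabular}
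\end{table}

For $S=6.75$~kWh, the optimal cycle visits $0$, $3.38$, $6.75$, $1.50$, and $5.25$~kWh. The battery discharges in two of every five hours, although it is always asked to charge. The gaps are small compared with $y^2\approx420$~kW$^2$, but the windows needed to reduce them can be long. For $\eta_c=\eta_d=0.9$ and $\delta=0.03$, the minimum that defines $n^\star$ is attained at $(21,17)$. The exact hulls of all 37-period windows then leave the same gap per period as the cylinder.

\section{Conclusions}
The gap of the cylinder relaxation changes behavior at the capacity $\Delta(1/\eta_d-\eta_c)Y$. Above it, only the variation of the charging set-point creates a gap, with a constant that is sharp for irrational $\eta\ge0.4$. Below $\chi$ times this capacity, even a constant set-point creates a gap proportional to the horizon. Its size, the optimal cycle, and the shortest useful multi-period hull all follow from rational approximations of the round-trip efficiency. Power limits below~\eqref{eq:power} and the best constant for $\eta<0.4$ remain open.

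\end{document}
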